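# Exactness of the perspective approximation of uncertain convex constraints over polytopes

Claude

*Autonomous unpublished manuscript*

Roos, Ben-Tal, de Ruiter, den Hertog and Zhen replace a constraint that is convex in its uncertain parameters by a conservative system of perspective inequalities. We ask when this replacement loses nothing. For a proper closed convex function, a bounded polyhedral uncertainty set and a right-hand side that is affine in the uncertain parameters, we determine all pairs of function and set for which the system is exact for all data. In two expected cases, the uncertainty set or the epigraph is essentially a simplex. There are exactly two more. In both, the epigraph is, up to trivial factors, a $k$-dimensional orthant with its corner cut off. For $k=2$ the uncertainty set must be a face of a Hanner polytope, and for $k\ge3$ it must be built from points by products and joins. For a certain right-hand side, we settle the question for classes of functions that include norms, log-sum-exp, sums of maxima and negative entropy.

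*Key words:* robust optimization, affine decision rules, perspective function, Hanner polytope

## 1. Introduction

### 1.1. Problem Formulation

Let $f$ be a proper closed convex function on $\mathbb R^p$. We study the constraint

$$f(A\zeta+b)\le c^\top\zeta+c_0\qquad\forall\zeta\in U,\tag{1}$$

where $U=\{\zeta\in\mathbb R^L_+\mid D\zeta=d\}$, with $D\in\mathbb R^{q\times L}$, is nonempty and bounded. We delete any coordinate that vanishes on all of $U$, so the affine hull of $U$ is $\{\zeta\mid D\zeta=d\}$. Every polytope is affinely equivalent to such a set. In an optimization model, the data $(A,b,c,c_0)$ depend affinely on the decision variables.

Theorem 2 of Roos et al. (2018), applied to the function $f(z)-t$, shows that (1) holds whenever some $u,r\in\mathbb R^q$ and $V\in\mathbb R^{q\times p}$ satisfy

$$\begin{cases}
d^\top u+(1+d^\top r)\,f\!\left(\dfrac{V^\top d+b}{1+d^\top r}\right)\le c_0, & 1+d^\top r\ge0,\\[3mm]
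-D_i^\top u+(-D_i^\top r)\,f\!\left(\dfrac{A_i-V^\top D_i}{-D_i^\top r}\right)\le c_i, & -D_i^\top r\ge0,\quad i=1,\dots,L.
\end{cases}\tag{2}$$

Here $A_i$ and $D_i$ are columns, and a perspective with multiplier zero means the recession function. We call (2) *exact* for $f$ and $U$ if it is solvable for all data $(A,b,c,c_0)$ that satisfy (1). Our question is for which $f$ and $U$ this happens.

### 1.2. Literature

Roos et al. (2018) obtain (2) from an affine decision rule in a dual formulation and assess its quality numerically. Bertsimas et al. (2023) place it in a more general framework. Affine rules are known to be optimal on simplices (Bertsimas and Goyal 2012).

The closest result to ours is by Leclère (2026). He considers two-stage linear programs in which every right-hand side is uncertain. He proves that affine rules are exact for all right-hand sides if and only if the uncertainty set is a simplex or the closed cone over the dual feasible set is simplicial. His proof rests on a theorem of Aubrun et al. (2021): every positive map between two proper cones is a sum of positive maps of rank one if and only if one of the cones is simplicial.

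These results do not decide our question, because the positive maps that arise from (1) satisfy a normalization. Leclère already shows that fixing some right-hand sides can destroy the dichotomy. In his example, affine rules are exact on parallelograms but not on a certain pentagon. Theorem 4 below determines all polytopes on which that example is exact.

Normalized positive maps are called channels in the theory of general probabilistic models. For compact target sets, our decomposable maps are the measure-and-prepare channels (Jenčová 2018). The case of a square target follows from Plávala (2016).

We use one result on symmetric polytopes, due to Hanner (1956) and Hansen and Lima (1981). Some of our arguments also have precedents. Testing a decomposition at faces goes back to Namioka and Phelps (1969), and antipodal faces play a role in Aubrun et al. (2021). Graphs without induced four-vertex paths are linked to Hanner polytopes by Reisner (1991) and to series-parallel structure in the theory of read-once formulas (Karchmer et al. 1993).

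### 1.3. Contributions

- We list all proper closed convex functions $f$ and polytopes $U$ for which (2) is exact. The list contains two families that the simplex dichotomy does not predict.
- We determine the polytopes on which a known demand can be divided affinely among $k$ suppliers whenever their affinely uncertain capacities suffice. The answer changes between $k=2$ and $k=3$, and never again.
- We show that every affine map from a polytope into a compact convex set factors through a simplex only if one of the two sets is a simplex. When one cone is polyhedral, this strengthens the theorem of Aubrun et al. (2021) by providing a normalized witness.
- For certain right-hand sides, we decide exactness for three classes of functions, which contain the standard examples of Roos et al. (2018).

We do not treat unbounded or non-polyhedral uncertainty sets, and we do not estimate the size of the gap.

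### 1.4. Paper organization and notation

Section 2 presents the classification and Section 3 treats certain right-hand sides. The longer proofs are in the appendices.

**Notation.** We write $\cong$ for affine equivalence, and we identify affinely equivalent polytopes. The faces of a convex set include the empty set and the set itself. A point counts as a simplex. For a nonempty closed convex set $E$, we let $K(E)$ be the closed cone generated by $E\times\{1\}$. Its elements with last coordinate zero are the recession directions of $E$. In particular,

$$K(\operatorname{epi}f)=\{(z,t,\mu)\mid \mu\ge0,\ \mu f(z/\mu)\le t\}.$$

The *truncated orthant* is

$$Q_k=\{g\in\mathbb R^k_+\mid g_1+\dots+g_k\ge1\}.$$

The *join* of two polytopes is the convex hull of copies placed in skew affine subspaces. A polytope is *series-parallel* if it is obtained from points by Cartesian products and joins. *Hanner polytopes* are obtained from $[-1,1]$ by Cartesian products and free sums $\operatorname{conv}((H_1\times\{0\})\cup(\{0\}\times H_2))$.

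## 2. The Exact Cases

### 2.1. Reformulation to a Decomposition Problem

An affine map $T:U\to E$ *decomposes in $E$* if

$$(T(\zeta),1)=\sum_j s_j(\zeta)\,y_j\qquad\forall\zeta\in U\tag{3}$$

for finitely many vectors $y_j\in K(E)$ and affine functions $s_j$ that are nonnegative on $U$. For compact $E$, this says that $T$ factors through a simplex. We call the pair $(U,E)$ *exact* if every affine map $U\to E$ decomposes in $E$. This property is invariant under affine equivalence of either set.

**THEOREM 1.** *System (2) is solvable if and only if $T(\zeta)=(A\zeta+b,\ c^\top\zeta+c_0)$ maps $U$ into $\operatorname{epi}f$ and decomposes there. Hence (2) is exact if and only if $(U,\operatorname{epi}f)$ is exact.*

*Proof.* Put $M=[\,V\ \ {-u}\ \ r\,]$. System (2) says that the vectors

$$y_0=(b,c_0,1)+M^\top d,\qquad y_i=(A_i,c_i,0)-M^\top D_i$$

lie in $K(\operatorname{epi}f)$. The affine hull of $U$ is $\{D\zeta=d\}$, so vectors $y_0,\dots,y_L$ have this form for some $M$ if and only if $y_0+\sum_i\zeta_iy_i=(T(\zeta),1)$ on $U$. A solution of (2) therefore gives a decomposition.

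Conversely, by LP duality, each $s_j$ in (3) agrees on $U$ with a nonnegative combination of $1,\zeta_1,\dots,\zeta_L$. Collecting terms gives suitable $y_0,\dots,y_L$. □

### 2.2. Classification

**THEOREM 2.** *Let $U$ be a polytope and let $E$ be a nonempty closed convex set. The pair $(U,E)$ is exact if and only if one of the following holds, for some $l,m\ge0$:*

*(i) $U$ is a simplex;*

*(ii) $E\cong\Delta\times\mathbb R^l_+\times\mathbb R^m$ for a simplex $\Delta$;*

*(iii) $E\cong Q_2\times\mathbb R^l_+\times\mathbb R^m$ and $U$ is a face of a Hanner polytope;*

*(iv) $E\cong Q_k\times\mathbb R^l_+\times\mathbb R^m$ with $k\ge3$ and $U$ is series-parallel.*

For compact $E$, only (i) and (ii) can occur. For real-valued functions, the theorem takes the following form.

**COROLLARY 1.** *Let $f$ be real-valued and suppose that the polytope $U$ is not a simplex. Then (2) is exact if and only if there are affine functions $\ell_1,\dots,\ell_N$ with affinely independent gradients such that either*

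*(a) $f=\max\{\ell_1,\dots,\ell_N\}$, or*

*(b) $f=\max\{\ell_1,\dots,\ell_N,\ \delta+\sum_{i=1}^k\lambda_i\ell_i\}$, where $2\le k\le N$, $\delta>0$, the $\lambda_i$ are positive with sum one, and $U$ is a face of a Hanner polytope (if $k=2$) or series-parallel (if $k\ge3$).*

*Proof.* If $\operatorname{epi}f$ is a polyhedron, its facets have slack functions of the form $t-\ell(z)$. Such slacks have linearly independent gradients exactly when the gradients of the $\ell$ are affinely independent. No positive combination of slacks is constant, so in case (ii) the simplex $\Delta$ is a point. This is form (a).

Cases (iii) and (iv) describe independent slacks $g_i=t-\ell_i$ together with one further slack $\sum_{i\le k}\lambda_ig_i-\delta$, where $\lambda_i,\delta>0$. Normalizing its coefficient of $t$ gives $\sum_i\lambda_i=1$. This is form (b). □

The corollary is already informative for real-valued functions of one variable. With at most two affine pieces, (2) is always exact. With three pieces, it is exact precisely on the faces of Hanner polytopes. For every other such function, it is exact only on simplices.

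Theorem 2 follows from one result about $E$ and one about $U$. The first is proved in Appendix A.

**THEOREM 3.** *If $(U,E)$ is exact and the polytope $U$ is not a simplex, then $E\cong E_0\times\mathbb R^l_+\times\mathbb R^m$, where $E_0$ is a simplex or $E_0=Q_k$ for some $k\ge2$.*

**THEOREM 4.** *For a polytope $U$ and $k\ge2$, the following are equivalent.*

*(a) The pair $(U,Q_k)$ is exact.*

*(b) For all affine $g_1,\dots,g_k\ge0$ on $U$ with $\sum_ig_i\ge1$, there are affine $h_i$ with $0\le h_i\le g_i$ and $\sum_ih_i=1$ on $U$.*

*(c) $U$ has property $(P_k)$: for all faces $F_1,\dots,F_k$ with empty intersection, there are affine $h_i\ge0$ on $U$ with $\sum_ih_i=1$ and $h_i=0$ on $F_i$.*

*(d) $U$ is a face of a Hanner polytope (if $k=2$) or series-parallel (if $k\ge3$).*

*Proof.* The cone $K(Q_k)$ is generated by the vectors $(e_i,1)$ and $(e_i,0)$. A decomposition of $g:U\to Q_k$ can therefore be written as $(g,1)=\sum_ih_i\,(e_i,1)+\sum_i(g_i-h_i)(e_i,0)$ with nonnegative affine coefficients. So (a) and (b) are equivalent.

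To obtain (c) from (b), take $g_i\ge0$ with zero set $F_i$, scaled so that $\sum_ig_i\ge1$.

Now assume (c). The tuples $g$ in (b) form a polyhedron $S$ without lines, and its recession directions are nonnegative tuples. It therefore suffices to show that each vertex $g$ of $S$ satisfies $\sum_ig_i=1$. Apply (c) to the zero sets of the $g_i$ to obtain $h\in S$. Checking at the vertices of $U$ shows that $g+\varepsilon(g-h)\in S$ for small $\varepsilon>0$. Since $g$ is a vertex, $g=h$. This proves (b).

The equivalence of (c) and (d) is proved in Appendices B and C. □

*Proof of Theorem 2.* If $U$ or $E$ is a simplex, its barycentric coordinates provide (3). After reordering coordinates, $K(E_0\times\mathbb R^l_+\times\mathbb R^m)=K(E_0)\times\mathbb R^l_+\times\mathbb R^m$. Every affine function on $U$ is a difference of nonnegative ones, so the last two factors do not affect exactness. Theorems 3 and 4 now give the result. □

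### 2.3. Examples

In Theorem 4(b), a unit demand is divided affinely among $k$ suppliers with capacities $g_i(\zeta)$. Table 1 shows when this is always possible for common uncertainty sets.

| Uncertainty set | $(U,Q_k)$ is exact for |
|---|---|
| Box, or any product of simplices | every $k\ge2$ |
| $\ell_1$-ball of dimension at least three | $k=2$ only |
| $\{\xi\in\mathbb R^n:\lVert\xi\rVert_\infty\le1,\ \lVert\xi\rVert_1\le\Gamma\}$ with $1<\Gamma<n$ | no $k\ge2$ |

**Table 1** Exactness for truncated orthants.

The second row holds because a centrally symmetric polytope with $(P_3)$ is a cube (Appendix C). In the third row, the facet $\xi_1=1$ and a vertex with $|\xi_1|<1$ violate $(P_2)$.

For an explicit failure, take the pentagon $\{\xi\in[0,1]^2\mid\xi_1+\xi_2\le3/2\}$. The constraint

$$\max\{0,\ |4\xi_1+4\xi_2-5|-1\}\le4-4\xi_2$$

holds on it, and corresponds to $g_1=2\xi_1$ and $g_2=5-2\xi_1-4\xi_2$. An affine function with $0\le h_1\le g_1$ is a multiple of $\xi_1$. The vertex $(1/2,1)$ forces $h_1=2\xi_1$, which exceeds one at $(1,0)$. So (2) rejects this valid constraint.

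The example of Leclère (2026) minimizes the worst case of $y_1+y_2$ subject to $y_i\ge\max\{r_i(\zeta),0\}$, with $r_i$ affine. Scale a positive optimal value to one and put $g_1=1-r_2$, $g_2=1-r_1$. Exactness of affine rules for all $r$ then becomes Theorem 4(b) with $k=2$. Among polytopes, it thus holds precisely on the faces of Hanner polytopes.

## 3. Extension to certain right-hand sides

We call (2) *exact at level zero* if it is solvable for all $A$ and $b$ that satisfy (1) with $c=0$ and $c_0=0$. This requirement is weaker than exactness. Let $C=\{z\mid f(z)\le0\}$, which we assume to be nonempty.

**THEOREM 5.** *Let $U$ be a polytope.*

*(a) Suppose that $f(z+t\eta)=f(z)+t$ for some $\eta$ and all $z,t$. Then (2) is exact at level zero if and only if $(U,C)$ is on the list of Theorem 2.*

*(b) The same equivalence holds if $f=g-\rho$, where $\rho>0$ and $g$ is real-valued, nonnegative, convex and positively homogeneous of degree $\kappa\ge1$.*

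*(c) Suppose that $p\ge2$ and that $f$ is strictly convex on its domain and vanishes at two distinct interior points of it. Then (2) is exact at level zero if and only if $U$ is a simplex.*

*Proof.* The map $(z,\mu)\mapsto(z,0,\mu)$ embeds $K(C)$ in $K(\operatorname{epi}f)$. For (a) and (b) it suffices to find a linear left inverse that maps $K(\operatorname{epi}f)$ into $K(C)$. Decompositions can then be moved in both directions, and Theorem 1 applies.

In (a), take $(z,t,\mu)\mapsto(z-t\eta,\mu)$.

In (b), the function $\gamma=(g/\rho)^{1/\kappa}$ is the gauge of $C$, so $K(C)=\{(z,\mu)\mid\gamma(z)\le\mu\}$. Since $f=\rho(\gamma^\kappa-1)\ge\rho\kappa(\gamma-1)$, we can take $(z,t,\mu)\mapsto(z,\mu+t/(\rho\kappa))$.

In (c), let $z_0,z_1$ be the two zeros. Then $(z_0,0)$ and $(z_1,0)$ are extreme points of $\operatorname{epi}f$, and $f<0$ near $(z_0+z_1)/2$. Choose a small $\eta$ that is not parallel to $z_1-z_0$. If $U$ is not a simplex, Lemma 2 in Appendix A gives an affine map $U\to C\times\{0\}$ that does not decompose in $\operatorname{epi}f$. □

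Consequently, for $p\ge2$, each of the following functions is treated exactly at level zero only on simplices.

- A norm minus a positive constant. Here $C$ is bounded and centrally symmetric, so it is not a simplex.
- Log-sum-exp, $\lVert z\rVert_2^2-\rho$ and $\sum_i\max\{z_i,0\}^2-\rho$ with $\rho>0$. Here $C$ is not a polyhedron.
- The function $\sum_i\max_jz_{ij}$, with at least two maxima of at least two terms each. Here $C$ is a cone with linearly dependent facet normals.
- The negative entropy $\sum_iz_i\log z_i-\rho$ with $\rho>-p/e$, by part (c).

Some hypothesis on $f$ is needed, because $C$ alone does not determine exactness at level zero. Let $f(z)=|z_2|-1$ for $|z_1|\le1$, and let $f(z)=+\infty$ otherwise. This function has the same set $C$ as $\lVert z\rVert_\infty-1$. However, its epigraph is equivalent to $[-1,1]\times\mathbb R^2_+$, so (2) is exact for every polytope. We leave open the classification at level zero for functions outside Theorem 5.

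## Appendix A: Proof of Theorem 3

Throughout this appendix, $U$ is not a simplex. Every nonnegative affine function on $U$ is a nonnegative combination of the slack functions of the facets. We may therefore take the $s_j$ in (3) to be these slack functions.

**LEMMA 1.** *There are affine functions $\theta$ and $a\not\equiv0$ on $U$ such that $|a|\le\min\{\theta,1-\theta\}$ on $U$ and no facet contains both of the faces $\{\theta=0\}$ and $\{\theta=1\}$.*

*Proof.* Let $n=\dim U\ge2$. Some facet misses at least two vertices. Otherwise each vertex would lie off a facet that contains all the others, and the vertices would be affinely independent.

Choose coordinates $(x,y)\in\mathbb R^{n-1}\times\mathbb R$ in which this facet is $F_0\times\{0\}$ and $y$ has range $[0,1]$ on $U$. Write the top face as $F_1\times\{1\}$. For each inner facet normal $\nu$ of the $(n-1)$-dimensional polytope $F_0-F_1$, put

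$$a_\nu(x,y)=\nu^\top x-(1-y)\min_{x'\in F_0}\nu^\top x'-y\max_{x'\in F_1}\nu^\top x'.$$

This function is nonnegative and not identically zero on the bottom face. It is nonpositive on the top face.

Suppose that every $a_\nu$ is nonnegative on $U$. Then every $\nu$ is constant on $F_1$, so $F_1$ is a point. The inequalities $a_\nu\ge0$ and $0\le y\le1$ then describe the pyramid over the bottom face with that apex. So $U$ is this pyramid, contrary to the choice of the facet.

Hence some $a=a_\nu$ changes sign on $U$. Let $Z_0$ and $Z_1$ be its zero sets in the bottom and top faces. The set $Z_0-Z_1$ is a translate of a facet of $F_0-F_1$ and has dimension $n-2$. Thus $Z_0\cup Z_1$ spans the hyperplane $\{a=0\}$, and it lies in no facet of $U$.

Put $\theta=y+\varepsilon a$ with $\varepsilon>0$ small. Checking at the vertices shows that $0\le\theta\le1$, that $\{\theta=0\}=Z_0$ and that $\{\theta=1\}=Z_1$. Keeping $\theta$ fixed, scale $a$ down until the required inequality holds at all vertices. It then holds on $U$. □

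**LEMMA 2.** *Let $z_0,z_1$ and $\frac12(z_0+z_1\pm\eta)$ lie in $E$, and let $G_i$ be the smallest face of $E$ containing $z_i$. The map*

$$T=(1-\theta)z_0+\theta z_1+a\eta$$

*sends $U$ into the convex hull of these four points. If $T$ decomposes in $E$, then $\eta$ is parallel to $\operatorname{aff}(G_0\cup G_1)$.*

*Proof.* The first claim follows from

$$T=(1-\theta-|a|)z_0+(\theta-|a|)z_1+2|a|\cdot\tfrac12(z_0+z_1\pm\eta),$$

where the sign is that of $a$.

Consider a decomposition (3) with facet slacks $s_j$. By Lemma 1, each $s_j$ is positive at a point where $T=z_i$, for $i=0$ or $i=1$. Hence $(z_i,1)\pm\varepsilon y_j\in K(E)$ for small $\varepsilon>0$. These two vectors are positive multiples of vectors $(w_\pm,1)$ with $w_\pm\in E$, and $z_i$ is a convex combination of $w_+$ and $w_-$ with positive weights. So $w_\pm\in G_i$, and $y_j$ lies in the span of $G_i\times\{1\}$.

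It follows that $T(U)\subseteq\operatorname{aff}(G_0\cup G_1)$. Evaluating $T$ at a point where $a\ne0$ proves the second claim. □

*Proof of Theorem 3.* After splitting off the lineality space, we may assume that $E$ contains no line. Write $G_0\vee G_1$ for the smallest face containing two nonempty faces $G_0,G_1$. If $z_i$ is in the relative interior of $G_i$, then $(z_0+z_1)/2$ is in the relative interior of $G_0\vee G_1$. Lemma 2 therefore applies to every small $\eta$ parallel to that face, and gives

$$\operatorname{aff}(G_0\vee G_1)=\operatorname{aff}(G_0\cup G_1).\tag{4}$$

*Step 1: the extreme points span a simplex face.* Let $z_0,\dots,z_n$ be a maximal affinely independent set of extreme points of $E$, and let $\Delta$ be its convex hull. By (4) and induction, each nonempty subset of these points spans the affine hull of a face.

The face $G=E\cap\operatorname{aff}\Delta$ contains all extreme points. Each hyperplane of $\operatorname{aff}\Delta$ spanned by all but one of the $z_i$ is the affine hull of a proper face of $G$, so it supports $G$. Thus $G=\Delta$. By Rockafellar (1970, Theorem 18.5), $E=\Delta+R$, where $R$ is the recession cone. In particular, a compact set that forms an exact pair with $U$ is a simplex.

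*Step 2: $R$ is simplicial.* Suppose that $R\ne\{0\}$. Let $B$ be a compact base of $R$ and let $T:U\to B$ be affine. For every $\tau>0$, the map $z_0+\tau T$ decomposes in $E$. Dividing by $\tau$ gives

$$(T+z_0/\tau,\ 1/\tau)=\sum_js_j\,y_j^\tau,\qquad y_j^\tau\in K(E).$$

Evaluate this at a relative interior point of $U$. Since $K(E)$ is closed and pointed, the $y_j^\tau$ stay bounded as $\tau\to\infty$. Along a subsequence they converge to vectors in $R\times\{0\}$. The cone $R$ is naturally isomorphic to $K(B)$, so $T$ decomposes in $B$. By Step 1, $B$ is a simplex.

*Step 3: $E$ is a simple polyhedron.* By Steps 1 and 2, $E$ is a polyhedron. Let $N$ be its dimension. At a vertex, choose $N$ edges with linearly independent directions. By (4), any $N-1$ of them span the affine hull of a facet. So these edges generate the tangent cone, and the vertex lies on exactly $N$ facets.

*Step 4: the facets.* If $n=0$, then $E\cong\mathbb R^N_+$. Let $n\ge1$. Every facet contains a vertex and hence meets $\Delta$. By simplicity, $N-n$ facets contain $\Delta$, and the others correspond bijectively, by intersection, to the $n+1$ facets of $\Delta$.

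Denote the slacks of the first group by $t_i$ and those of the second by $g_j$. Scale the $g_j$ to be the barycentric coordinates on $\Delta$. Then $\sum_jg_j-1$ vanishes on $\Delta$ and is a linear combination of the $t_i$. Hence

$$E\cong\Big\{(g,t)\in\mathbb R^{n+1}_+\times\mathbb R^{N-n}_+\ \Big|\ \sum_jg_j=1+\sum_i\beta_it_i\Big\}.$$

A negative $\beta_i$ would give a vertex outside $\Delta$, so all $\beta_i\ge0$. If $\sigma$ of them are positive, then $R$ has

$$(n+1)\sigma+(N-n-\sigma)=N+n(\sigma-1)$$

extreme rays. Step 2 forces $\sigma\le1$. For $\sigma=0$ we get $E\cong\Delta\times\mathbb R_+^{N-n}$, and for $\sigma=1$ we get $E\cong Q_{n+1}\times\mathbb R_+^{N-n-1}$. □

## Appendix B: Polytopes with Property $(P_2)$

Property $(P_2)$ says that any two disjoint nonempty faces lie in distinct parallel supporting hyperplanes. We have already shown that it is equivalent to Theorem 4(b) for $k=2$.

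**LEMMA 3.** *A polytope $U$ of positive dimension with property $(P_2)$ is centrally symmetric, or it is equivalent to the product or the join of two of its nonempty proper faces.*

*Proof.* Call an affine function on $U$ an *event* if it takes only the values 0 and 1 at vertices. Its *complement* is one minus the function. Write $x\perp x'$ if $x+x'\le1$. Sets such as $\{x=0,\ x'=1\}$ are faces, so statements about them can be checked at vertices.

Applying $(P_2)$ to a facet and a vertex outside it shows that the facet's slack, scaled to have maximum one, is an event. We call these events *atoms*. A nonzero event below an atom vanishes on the corresponding facet and so equals that atom. Every nonzero event $x$ is a nonnegative combination of atoms, so some atom $s$ satisfies $s\le x$, and $x-s$ is again an event. By induction, every event is a sum of atoms.

*Step 1: three tools.*

**(T1)** *For disjoint faces $X,Y$, there is an event that is 0 on $X$ and 1 on $Y$.*

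Enlarge $(X,Y)$ to a maximal pair of disjoint faces. By $(P_2)$, some affine $h:U\to[0,1]$ is 0 on $X$ and 1 on $Y$. It suffices to show that every vertex lies in $X\cup Y$.

Suppose that a vertex $v$ does not, and choose such an $h$ with $h(v)$ minimal. By maximality, $\{h=0\}=X$ and $\{h=1\}=Y$. Take an atom $s$ that vanishes on $X$ and has $s(v)=1$. For small $\varepsilon>0$, the functions $g_1=h+\varepsilon(h-s)$ and $g_2=2(1-h)$ are nonnegative with sum at least one. The function $h_1$ from Theorem 4(b) is 0 on $X$ and 1 on $Y$. It satisfies $h_1(v)\le g_1(v)<h(v)$, a contradiction.

**(T2)** *Let $x_1,\dots,x_4$ and $y=x_1+x_2+x_3+x_4-1$ be events. Then $y=m+\bar m$ for events $m,\bar m$ such that $x_1+x_2-m$ and $x_3+x_4-\bar m$ are events. In particular, $m=x_1$ at vertices where $x_1=x_2$, and $\bar m=x_3$ at vertices where $x_3=x_4$.*

By (T1), some event $h$ is 0 on $\{x_1=x_2=0\}$ and 1 on $\{x_3=x_4=0\}$. The functions $m=x_1+x_2-h$ and $\bar m=x_3+x_4-(1-h)$ are nonnegative integers at the vertices, and their sum is $y$.

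**(T3)** *Let $y,w$ be events, and let $Z$ be a face that contains $\{y=0\}$ and meets $\{y=1\}$. If $w$ is constant on $Z\cap\{y=1\}$, then $w$ is constant on $\{n=1\}$ for some nonzero event $n\le y$.*

After complementing $w$ if necessary, the constant is 0. Take an event $h$ that is 0 on $Z$ and 1 on $\{y=w=1\}$, and put $n=y-h$.

*Step 2: the graph of atoms.* Let $\mathcal G$ be the graph on the atoms in which $s$ and $s'$ are adjacent if $s\perp s'$. We claim that $\mathcal G$ has no induced path on four vertices.

Suppose that $w,s,s',w'$ is one. Among the events $\beta\ge s$ and $\gamma\ge s'$ with $w\perp\beta$, $\beta\perp\gamma$ and $\gamma\perp w'$, choose a pair for which $y=1-\beta-\gamma$ is minimal. If $y=0$, then $w\le\gamma$ and so $w\perp w'$. Hence $y\ne0$.

For every nonzero event $n\le y$, the atom $w$ is nonconstant on $\{n=1\}$. Indeed, if $w=0$ there, we could replace $\beta$ by $\beta+n$. If $w=1$ there, then $w=n\le y$ and so $w\perp s'$. The same holds for $w'$.

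Put $\bar w=1-\beta-w$ and $\bar w'=1-\gamma-w'$. Apply (T2) to $(w,w',\bar w,\bar w')$ and to $(w,\bar w',\bar w,w')$. This gives events $m,m'\le y$ such that, at the vertices of $\{y=1\}$,

$$m=w\ \text{ if } w=w',\qquad m'=w\ \text{ if } w\ne w'.$$

Let $(i,j)$ be the value of $(m,m')$ at one such vertex. The face $Z=\{m=iy,\ m'=jy\}$ contains that vertex and $\{y=0\}$. On $Z\cap\{y=1\}$ we have $w=i$ if $i=j$, and $w'=i$ if $i\ne j$. By (T3), either case contradicts the preceding paragraph.

*Step 3: components.* If $x$ is a nonconstant event, every atom below $x$ is adjacent to every atom below $1-x$. All these atoms lie in one component of $\mathcal G$, and we say that $x$ *belongs* to it. Nonconstant events with $x\perp x'$ belong to the same component. So two events from different components take all four pairs of values.

A connected graph with at least two vertices and no induced four-vertex path has a disconnected complement (Seinsche 1974). Each component therefore splits into nonempty sets $J,J'$ with all edges between them present. Take $s\in J$ and $s'\in J'$, and write $1$ as a sum of atoms that includes both. Let $y$ be the sum of those summands that lie in $J$. Then $y$ is nonconstant, every atom in $J$ is at most $y$, and every atom in $J'$ is at most $1-y$.

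If $\mathcal G$ is connected, every atom vanishes on one of the faces $\{y=0\}$ and $\{y=1\}$. No nonzero direction is then parallel to both faces, and together they contain all vertices. So $U$ is their join, and the lemma holds in this case.

In general, we obtain a fourth tool.

**(T4)** *Let $X\ne\emptyset$ be defined by fixing the values of some events of one component. Then every event $w$ of another component is nonconstant on $X$.*

The face $X$ is the common zero set of some atoms of the component. By symmetry, assume that $X$ meets $\{y=1\}$. Let $Z$ be the common zero set of those of these atoms that lie in $J$. Then $Z\supseteq\{y=0\}$ and $Z\cap\{y=1\}=X\cap\{y=1\}$. If $w$ were constant on $X$, then (T3) would give a nonzero $n\le y$ with $n\perp w$ or $n\perp1-w$. This would place $w$ in the component of $y$.

*Step 4: relations between components.* Call an atom *paired* if its complement is also an atom. The two then form a component, and every two-element component has this form.

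**(T5)** *If $w,w',y$ belong to three different components and $\psi=w+w'-y$ is an event, then $y$ is a paired atom.*

Complementing all four events preserves the hypothesis. It therefore suffices to exclude $1-y=\beta+\gamma$ with nonzero events $\beta,\gamma$. Suppose that such events exist.

We first show that $\psi$ belongs to a fourth component. It is nonconstant, since $(w,w')$ takes all four values. The face $\{y=\psi=0\}=\{w=w'=0\}$ is nonempty, so (T4) shows that $\psi$ is not in the component of $y$. The event $y$ is constant on each of $\{w=1,\psi=0\}$ and $\{w=0,\psi=1\}$. If $\psi$ were in the component of $w$, both faces would be empty by (T4), which gives $\psi=w$ and $y=w'$. The same argument applies to $w'$.

Apply (T2) to $(w,\beta,w',\gamma)$ and to $(w,\gamma,w',\beta)$. We obtain $\psi=m+\bar m=m'+\bar m'$ where, at every vertex,

$$m\ge w\beta,\qquad \bar m\ge w'\gamma,\qquad m'\ge w\gamma,\qquad \bar m'\ge w'\beta.$$

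These four events are nonzero, so they belong to the component of $\psi$.

A vertex with $\psi=1$ and $w=0$ has $w'=1$ and $\beta+\gamma=1$, and hence $\bar m=1$ or $\bar m'=1$. Thus $w=1$ on $\{m=m'=1\}$, and this face is empty by (T4). In the same way, $\{\bar m=\bar m'=1\}$ is empty. It follows that $m'=\bar m$.

At a vertex with $\psi=\gamma=1$, one of $w,w'$ equals one, so $\bar m=1$ and $m=0$. Hence $m\perp\gamma$. This is impossible, because $m$ and $\gamma$ belong to different components.

*Step 5: families without a common zero.* Group the components into *classes*. All two-element components together form the *paired class*, and every other component is a class by itself. Call a set of nonconstant events *critical* if it has no common zero but each of its proper subsets has one.

**(T6)** *Every critical set lies in one class. If this is the paired class, the complements of its members also have no common zero.*

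A critical set has at least two members. If it has two, their complements satisfy $\perp$. They then lie in one component, and both claims follow.

Let $\{x_1,x_2,x_3\}$ be critical. If two members share a component, (T4) puts the third there too, and this component is not paired. So assume that the three components differ, and put $\psi=x_1+x_2+x_3-1\ge0$. If $\psi$ is an event, then (T5) shows that each $x_i$ is a paired atom. Also $x_1+x_2+x_3\le2$, so the complements have no common zero.

It remains to exclude that $\psi$ takes the value 2. In that case, (T1) gives an event $n$ that is 0 on $\{\psi=0\}$ and 1 on $\{\psi=2\}$. Then $n'=\psi-n$ is an event as well. Both are nonconstant, since criticality implies that $\psi$ takes the value 0. Number the $x_i$ so that $n$ is not in the component of $x_1$ or $x_2$.

Apply (T2) to $(1-x_1,\,1-x_2,\,1-x_3,\,n')$. This gives $1-n=m+\bar m$, where $(1-x_1)+(1-x_2)-m$ is an event. The event $m$ equals one where $x_1=x_2=0$, so it is nonzero and belongs to the component of $n$. By (T5), $1-m=n+\bar m$ is an atom. Hence $\bar m=0$, and (T2) gives $n'\le x_3$.

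So $n'$ belongs to the component of $x_3$. We may then repeat the argument with $n$ and $n'$ interchanged, and find that $n$ belongs to it too. But $x_1=1$ on the nonempty face $\{n=n'=1\}$, contrary to (T4).

For a critical set $I$ with at least four members, we use induction on its size. Split $I$ into $I_1$ and $I_2$, each with at least two members. Their zero sets are nonempty and disjoint, so some event $h$ is 0 on the first and 1 on the second. There are critical sets $I_1'\cup\{1-h\}$ and $I_2'\cup\{h\}$ with $I_i'\subseteq I_i$. Since $h$ is 0 or 1 at each vertex, $I_1'\cup I_2'$ has no common zero, and so $I_i'=I_i$.

Both critical sets are smaller than $I$, so both lie in the class of $h$. If this class is paired, a vertex at which all members of $I$ equal one could have neither $h=0$ nor $h=1$. This proves (T6).

*Step 6: conclusion.* The atoms embed $U$ in a unit cube. A $0/1$ vector $\pi$ is the image of a vertex exactly when the events $s$ (for $\pi_s=0$) and $1-s$ (for $\pi_s=1$) have a common zero. This means that they include no critical set. By (T6), the condition can be checked separately in each class.

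If there are at least two classes, the vertex set is therefore a product, and $U$ is the product of two proper faces. If the only class is the paired class, (T6) shows that the vertex set is invariant under $\pi\mapsto\mathbf 1-\pi$, so $U$ is centrally symmetric. Otherwise $\mathcal G$ is connected, and $U$ is a join by Step 3. □

## Appendix C: Completion of the Proof of Theorem 4

We use the following known result (Hanner 1956, Hansen and Lima 1981).

> *A centrally symmetric polytope is affinely equivalent to a Hanner polytope if and only if any two of its disjoint nonempty faces lie in distinct parallel supporting hyperplanes.*

Hanner shows that this face condition characterizes the 3.2 intersection property. Hansen and Lima determine the finite-dimensional normed spaces with that property.

Property $(P_k)$ passes to faces by restriction. Also, $(P_{k+1})$ implies $(P_k)$, as one sees by taking $F_{k+1}=U$.

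*Proof that (d) implies (c).* For $k=2$, this follows from the quoted result and restriction to faces.

For series-parallel polytopes, we use induction on the construction. If some $F_i$ is empty, take $h_i=1$ and set the other functions to zero. This covers the case in which $U$ is a point. Nonempty faces of a product are products of faces. If they have empty intersection, so do their projections on one factor, and we use the functions $h_i$ of that factor. Faces of a join are joins of faces, and an affine function on a join can be prescribed freely on the two parts. So we combine the functions $h_i$ of the two parts. □

*Proof that (c) implies (d).* We use induction on the dimension, the case of a point being trivial.

Let $k=2$. A product of faces of Hanner polytopes is a face of the product. If $F_i$ is a face of a Hanner polytope $H_i$, then $F_i\times\{1\}$ is a proper face of $H_i\times[-1,1]$. The join of $F_1$ and $F_2$ is therefore a face of the free sum of these two prisms. The claim now follows from Lemma 3 and the quoted result.

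Let $k\ge3$. By Lemma 3, it suffices to show that a centrally symmetric polytope with $(P_3)$ is a cube. Take a minimal set of atoms without a common zero, and let $s,s'$ be two of its members. Apply $(P_3)$ to $\{s=0\}$, $\{s'=0\}$ and the common zero set of the remaining members. This gives

$$\lambda s+\lambda's'+h=1$$

with $h\ge0$. By minimality, there is a vertex at which $s$ is the only nonzero member, so $\lambda=1$. Likewise $\lambda'=1$, and thus $s+s'\le1$. By central symmetry $1-s$ is an atom, so $s'=1-s$.

Hence every set of atoms that contains no complementary pair has a common zero. Choosing one atom from each pair therefore maps $U$ bijectively onto a unit cube. □
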